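# On the Stability of Band Depth Rankings for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The band depth orders curves by means of bands formed by at most $J$ observations. On the evidence of simulations, this order is commonly regarded as insensitive to $J$. We study how much stability can be guaranteed. Given any sequence of rankings of $K$ objects, one for each $J\ge2$, we construct a distribution of smooth curves with $K$ equally likely classes, of total probability arbitrarily close to one, that the band depth ranks exactly as prescribed. In dimension $d$, the largest number of times that the order of two points can change lies between $2^{d-1}-2$ and $4\cdot3^d$. We then identify the exact restriction imposed by finitely many crossings. Suppose that the process makes a finite mean number of excursions away from each of two curves, and that their depth difference is not superexponentially small in $J$. Then the values of $J$ at which their order changes satisfy Müntz's condition $\sum 1/J<\infty$. Up to finitely many elements, every such set occurs, already for random straight lines. For the generalized band depth the condition holds with no assumptions, and it is sharp for every process with jointly continuous, strictly increasing marginal distribution functions.

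KEY WORDS: Band Depth; Functional Data; Müntz Condition; Random Covering; Rank Reversal.

## 1. INTRODUCTION

Medians, trimmed means, boxplots and rank tests for curves use a depth only through the order that it induces. If the depth has a tuning parameter, one needs to know how far that parameter can alter the order.

López-Pintado and Romo (2006, 2009) introduced the band depth and its generalized, or modified, version. Both depend on the largest number $J$ of curves allowed in a band. These authors noted that $J$ does not affect the order on the real line, and their Gaussian simulations gave almost identical ranks for different values of $J$. Later work has relied on this finding to fix $J=2$; see Sun and Genton (2011) and Thorarinsdottir, Scheuerer and Heinz (2016). Cascos and Molchanov (2017) remarked that the choice does affect the results and that no value is canonical. The theoretical limitations found so far concern a fixed $J$: degeneracy (Chakraborty and Chaudhuri, 2014) and lack of uniform consistency (Gijbels and Nagy, 2015). We know of no earlier theorem describing the possible changes of order beyond dimension one.

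Our purpose is to provide such a description. We show that no general stability theorem is possible for the band depth, since every sequence of rankings occurs. For one and the same distribution, each unit increase of $J$ can reverse nearly all comparisons in a large sample. A weak form of stability does hold for the generalized depth, and for the band depth under conditions on crossings and separation. It is given exactly by the summability condition of Müntz's approximation theorem. The main tool is a bound for greedy random coverings, which allows us to treat the number of curves in a band as a complex variable.

Section 2 fixes the notation and Section 3 deals with multivariate data. The functional band depth is studied in Section 4 and the generalized depth in Section 5. Section 6 lists what remains open. All proofs are deferred to the Appendix.

## 2. CHANGES OF ORDER FOR THE BAND DEPTH

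Let $I=[0,1]$ and let $X,X_1,X_2,\dots$ be independent with distribution $P$ on $C(I)$. Put
$$S^{(j)}(x)=P\Big\{\min_{i\le j}X_i(t)\le x(t)\le\max_{i\le j}X_i(t)\ \text{ for all }t\in I\Big\},$$
$$GS^{(j)}(x)=1-\int_0^1\big[P\{X(t)<x(t)\}^j+P\{X(t)>x(t)\}^j\big]\,dt. \tag{1}$$
The second quantity is the expected time that $x$ spends in the band. The band depth is $S_J=\sum_{j=2}^JS^{(j)}$ and the generalized band depth is $GS_J=\sum_{j=2}^JGS^{(j)}$. The sample depth $S_{n,J}$ replaces each $S^{(j)}$ by an average over the $j$-subsets of $X_1,\dots,X_n$. In $\mathbb R^d$, time runs over $\{1,\dots,d\}$ with uniform weights.

**Definition 1.** For two curves $x,y$, let $D_J=S_J(x)-S_J(y)$. Their *change set* is
$$\Gamma_S(x,y)=\{J\ge2:\ \operatorname{sgn}D_J\ne\operatorname{sgn}D_{J+1}\},$$
and $\Gamma_{GS}(x,y)$ is defined likewise from $GS_J$. The curves are *separated* if $\limsup_J|D_J|^{1/J}>0$. A set $\Gamma$ of positive integers is *thin* if $\sum_{J\in\Gamma}1/J<\infty$.

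The exponential scale is the relevant one here. If $S^{(m)}(x)>0$, then $1-S^{(j)}(x)\le(1-S^{(m)}(x))^{\lfloor j/m\rfloor}$. Hence $D_J$ converges geometrically, unless one of the curves has depth zero for all $J$, in which case $D_J$ is monotone. An infinite change set therefore forces $|D_J|\le C\theta^J$ for some $\theta<1$. Separation excludes only pairs whose depths agree beyond every exponential order.

## 3. FINITE-DIMENSIONAL VERSION

Two multivariate points can change order only finitely many times. The two depths differ greatly in how many.

**Theorem 1.**

*(i)* For every distribution on $\mathbb R^d$ and all $x,y$, we have $|\Gamma_S(x,y)|\le4\cdot3^d$ and $|\Gamma_{GS}(x,y)|\le8d$.

*(ii)* For every $d\ge3$ there are an absolutely continuous distribution, antipodally symmetric about $0$, and a point $y$ such that $|\Gamma_S(0,y)|\ge2^{d-1}-2$.

Thus even the center of symmetry can exchange ranks with another point exponentially many times.

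## 4. RANKINGS BY THE FUNCTIONAL BAND DEPTH

### 4.1 Arbitrary Rankings

The next result prescribes the depth of most of the population, up to an increasing affine map, for all $J$ simultaneously.

**Theorem 2.** Let $K\ge2$, $0<\varepsilon<1$, and let $u_{J,k}\in[0,1]$ be given for $J\ge2$ and $1\le k\le K$. There are a distribution $P$ on $C(I)$, disjoint sets $\mathcal H_1,\dots,\mathcal H_K$ of probability $(1-\varepsilon)/K$ each, and constants $c,\theta>0$ and $a_J$ such that
$$S_J(x)=a_J+c\,\theta^Ju_{J,k}\qquad\text{for all }x\in\mathcal H_k\text{ and all }J\ge2. \tag{2}$$
The paths are infinitely differentiable, with derivatives of each order uniformly bounded. Moreover, $X(0)=0$ and $X(t)$ has a density for each $t>0$. If (2) is required for finitely many $J$ only, all the marginals can be given densities.

The exponential decay in (2) is unavoidable, by Section 2. So is the exceptional probability $\varepsilon$. Indeed, if $X(t)$ has a continuous distribution function $F$, then $S_J(x)\le J^2F(x(t))$, and with $\varepsilon=0$ some class would have depth zero for every $J$.

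**Corollary 1.** Let $P$ be as in Theorem 2 and fix $J$. Almost surely, for all large $n$, $S_{n,J}$ places every sample curve in $\mathcal H_k$ below every sample curve in $\mathcal H_{k'}$ whenever $u_{J,k}<u_{J,k'}$. In particular, for each $\delta>0$ there is a single $P$ such that, for every $J\ge2$, almost surely for large $n$, the depths $S_{n,J}$ and $S_{n,J+1}$ order a proportion at least $1-\delta$ of the pairs of observations in opposite ways.

### 4.2 A Müntz Condition

The curves in Theorem 2 cross infinitely often. Let $N_x$ be the number of *excursions* of $X$ from $x$, that is, the number of connected components of $\{t:X(t)\ne x(t)\}$.

**Theorem 3.**

*(i)* If $\mathbb EN_x+\mathbb EN_y<\infty$ and $x,y$ are separated, then $\Gamma_S(x,y)$ is thin.

*(ii)* Let $X(t)=\xi\pm t/8$, with $\xi$ uniform on $[0,1]$ and an independent fair sign. For every thin set $\Gamma$ there are separated Lipschitz curves $x,y$, with $N_x,N_y\le2$, such that $\Gamma_S(x,y)$ differs from $\Gamma$ in finitely many elements.

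Under the conditions in *(i)*, the order can change at all large squares, but it cannot change at all large primes. The hypothesis on excursions cannot be dropped: by Theorem 2 with $K=2$, every subset of $\{2,3,\dots\}$ is the change set of some separated pair.

By Rice's formula (Azaïs and Wschebor, 2009, Chapter 3), $\mathbb EN_x<\infty$ whenever $x\in C^1(I)$ and $X$ is Gaussian with $C^1$ paths and positive variance. This covers the models with covariance $\exp(-|t-s|^2)$ in which stability was first observed.

## 5. THE GENERALIZED BAND DEPTH

For the generalized depth, neither hypothesis of Theorem 3 is needed.

**Theorem 4.**

*(i)* For every $P$ and all $x,y$, the set $\Gamma_{GS}(x,y)$ is thin.

*(ii)* Assume that $F_t(z)=P\{X(t)\le z\}$ is jointly continuous and strictly increasing in $z$. For every thin set $\Gamma$ there are $x,y\in C(I)$ such that $\Gamma_{GS}(x,y)$ differs from $\Gamma$ in finitely many elements.

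In particular, every continuous Gaussian process with positive variance admits two curves whose generalized depth order changes infinitely often.

## 6. CONCLUSIONS

The band depth rankings for different values of $J$ can be unrelated on all but an arbitrarily small part of the population. What can be guaranteed, always for the generalized depth and under the hypotheses of Theorem 3 for the band depth, is Müntz's condition. These are worst-case results. The depth differences in our examples are small, and they do not contradict the agreement of ranks seen in particular simulations.

Two questions are not settled here: the exact exponential rate in Theorem 1, and whether separation can be omitted from Theorem 3*(i)*.

## APPENDIX: PROOFS

Write $\Delta_j=S^{(j)}(x)-S^{(j)}(y)$, or the same difference for $GS^{(j)}$. Let $(z)_r=z(z-1)\cdots(z-r+1)$. Besides the Paley–Wiener theorem, we use two facts from complex analysis.

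**(A)** Let $g\not\equiv0$ be bounded and analytic in $\operatorname{Re}z>0$. Its real zeros $s\ge1$ satisfy $\sum1/s<\infty$ (Blaschke's condition). Also, $s^{-1}\log|g(s)|$ converges to its upper limit as $s\to\infty$ outside a set of finite measure with respect to $ds/s$ (Ahlfors and Heins, 1949).

**(B)** Let $f_1,f_2$ be entire of exponential type, with $|f_1(z)|+|f_2(z)|\ge ce^{-C|z|}$ for some $c,C>0$. Then $g_1f_1+g_2f_2=1$ for some entire $g_1,g_2$ of exponential type (Hörmander, 1967).

**Proof of Theorem 1:** *(i)* For $a\in\{-1,0,1\}^d$, let $|a|$ be the number of nonzero entries. Let $p_a$ be the probability that $a_k(X(k)-x(k))>0$ whenever $a_k\neq0$. Inclusion–exclusion gives
$$S^{(j)}(x)=\sum_a(-1)^{|a|}p_a^j. \tag{3}$$
So $\Delta_j$ is a linear combination of at most $n=2\cdot3^d$ real exponentials in $j$. Such a combination vanishes identically or has at most $n-1$ real zeros. Hence $D_J$ has at most $n$ monotone stretches, and its sign changes at most twice on each. For $GS_J$, (1) gives the same conclusion with $n=4d$.

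*(ii)* Choose a probability vector $p=(p_\sigma)$ on $\{-1,1\}^d$ such that $\max p_\sigma<2\min p_\sigma$, and $p_\sigma=p_{\sigma'}$ exactly when $\sigma'=\pm\sigma$. By (3), when the marginals are continuous, $S_J$ is a polynomial $\Psi_J$ in the orthant probabilities. For a vector $\delta$ with sum zero, let $L\delta=(\partial_\delta\Psi_J(p))_{J\ge2}$.

Suppose that $\delta_\sigma=\delta_{-\sigma}$ for all $\sigma$ and that $L\delta=0$. Then $\sum_a(-1)^{|a|}\delta_ap_a^{j-1}=0$ for all $j\ge2$, where $\delta_a$ is the sum of $\delta_\sigma$ over the orthants that make up $p_a$. The base $p_\sigma$ occurs only for $a=\pm\sigma$, so $\delta=0$. Thus the range of $L$ has dimension at least $m=2^{d-1}-1$, and it projects onto $\mathbb R^m$ on some coordinates $J_1<\dots<J_m$. Take $\delta$ such that the numbers $(L\delta)_{J_i}$ are nonzero and alternate in sign.

Let $\sigma^k$ be $\sigma$ with its $k$-th sign changed. The vectors $g_{\sigma,k}=e_{\sigma^k}-e_\sigma$, with $\sigma_k=1$, span the vectors with sum zero. Both $p$ and $\Psi_J$ are invariant under $\sigma\mapsto-\sigma$, so $-Lg_{\sigma,k}=Lg_{-\sigma^k,k}$. We may therefore assume that $\delta=\sum c_{\sigma,k}g_{\sigma,k}$ with $c_{\sigma,k}\ge0$.

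Give mass $p_\sigma$ to the orthant $\sigma$, distributed as follows for a small $\tau>0$. For each $(\sigma,k)$ with $\sigma_k=1$, put mass $\tau c_{\sigma,k}$ uniformly on $\{|z_k|<1,\ 1<|z_i|<2\text{ for }i\ne k\}$ in each of the orthants $\pm\sigma$. Put the remaining mass of each orthant uniformly on its part of $\{1<|z_i|<2\text{ for all }i\}$. The orthant probabilities at $y=(1,\dots,1)$ are then $p+\tau\delta$. Hence $S_J(y)-S_J(0)=\tau(L\delta)_J+O(\tau^2)$, which gives at least $m-1$ changes for small $\tau$. ∎

Theorem 2 requires two lemmas. Let $V_*,R\subset[0,1]$ be disjoint intervals of lengths $v,\rho>0$. For a countable family $\mathcal T$ of Borel subsets of $V_*\cup R$, let $\delta_r(\mathcal T)$ be the Lebesgue measure of the set of $r$-tuples that have an entry in $R$ and are contained in some member of $\mathcal T$.

**Lemma 1.** There are numbers $\gamma_r$, depending only on $v$ and $\rho$, with the following property. If the real numbers $\xi_r$ satisfy $|\xi_r|\le\frac{\rho}{4v}(v/4)^r$, then some $\mathcal T\ni\emptyset$ has $\delta_r(\mathcal T)=\gamma_r+\xi_r$ for all $r\ge1$.

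*Proof.* We use nested initial segments, as in the extremal families of the Kruskal–Katona theorem. Let $Y(\alpha)$ be the union of the initial fractions $\alpha$ of $V_*$ and $R$. Then $\delta_r(\{Y(\alpha)\})=\alpha^rm_r$, where $m_r=(v+\rho)^r-v^r\ge\rho v^{r-1}$. Put
$$\alpha_r=\tfrac12+2^{-r-1},\qquad w_r=(\alpha_{r-1}^r-\alpha_r^r)m_r,\qquad\gamma_r=\alpha_r^rm_r+w_r/2.$$
We have $w_r\ge(\rho/v)(v/4)^r$, so $|\xi_r|\le w_r/4$. We construct finite families $\{\emptyset\}=\mathcal T_0\subset\mathcal T_1\subset\cdots$ such that:

1. $\delta_s(\mathcal T_r)=\gamma_s+\xi_s$ for $s\le r$;
2. every set of at most $r$ points of $Y(\alpha_r)$ lies in a member of $\mathcal T_r$;
3. $\delta_s(\mathcal T_r)\le(1-2^{-r})w_s/4$ for $s>r$.

Given $\mathcal T_{r-1}$, the function $\alpha\mapsto\delta_r(\mathcal T_{r-1}\cup\{Y(\alpha)\})$ is continuous. It is at most $\gamma_r-w_r/4$ at $\alpha_r$ and at least $\gamma_r+w_r/2$ at $\alpha_{r-1}$. Choose $\alpha\in[\alpha_r,\alpha_{r-1}]$ where it equals $\gamma_r+\xi_r$.

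Cut $Y(\alpha)$ into $n$ cells of equal measure, and add to $\mathcal T_{r-1}$ all unions of $r$ cells. These cover exactly the $r$-tuples of $Y(\alpha)$, and by property 2 they cover no new shorter tuple. For $s>r$, they increase $\delta_s$ by at most $n^r(r/n)^s$. For large $n$ this is below $2^{-r}w_s/4$ for all $s>r$ at once. This defines $\mathcal T_r$, and $\mathcal T=\bigcup_r\mathcal T_r$ has the required property. ∎

**Lemma 2.** Let $G_0(z)=e^{(1+2\sqrt2)z}-2e^{\sqrt2z}+1$ and $G_1(z)=e^{\sqrt2z}(e^z-1)$. There are entire functions $A_0,A_1$, real on the real axis, with $|A_l(z)|\le Ce^{C|z|}$ and $A_0G_0+A_1G_1=z$.

*Proof.* Since $G_0-e^{\sqrt2z}G_1=(e^{\sqrt2z}-1)^2$, it suffices to apply (B) to $f_1=(e^z-1)/z$ and $f_2=(e^{\sqrt2z}-1)^2/z$. We have $|e^z-1|\ge c\min\{1,\operatorname{dist}(z,2\pi i\mathbb Z)\}$. Also $|\sqrt2m-n|\ge c/(|m|+|n|)$ for integers $m,n$ not both zero. Hence $|f_1|+|f_2|\ge c|z|^{-3}$ for $|z|\ge1$, while $f_1$ has no zero in $|z|\le1$. So (B) applies. Finally, replace $A_l(z)$ by $(A_l(z)+\overline{A_l(\bar z)})/2$. ∎

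**Proof of Theorem 2:** By repeating each column of $(u_{J,k})$ equally often and merging classes at the end, we may take $K$ as large as we wish.

*The process.* Each curve has a uniform label $\ell\in[0,1]$ and an independent uniform phase $\phi\in[0,2\pi)$. Partition the labels into the following intervals:

- $H_1,\dots,H_K$, of length $\eta=(1-\varepsilon)/K$;
- $V_*$, of length $v=\varepsilon/2$;
- $W_1,W_2,W_3$, of lengths $\sqrt2b,\sqrt2b,b$, where $b$ is small;
- $R_{k,l}$, for $k\le K$ and $l=0,1$, of a common length $\rho>0$, filling the remainder.

Set $H=\bigcup H_k$, $W=W_1\cup W_2\cup W_3$, $W_0=\emptyset$, $V_k=V_*\cup R_{k,0}\cup R_{k,1}$ and $V=\bigcup V_k$. Let $\mathcal T_{k,l}$ be families given by Lemma 1 for $(V_*,R_{k,l})$, to be specified below.

A *state* is an ordered partition of the labels, listed from bottom to top. We use the states
$$Z_l:\quad V\cup W_l\ \prec\ H\ \prec\ W\setminus W_l\qquad(l=0,1,2),$$
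$$Z(k,l,T):\quad(V\setminus V_k)\cup W_l\ \prec\ H\setminus H_k\ \prec\ V_k\setminus T\ \prec\ H_k\ \prec\ T\cup(W\setminus W_l),$$
the latter for $l=0,1$ and $T\in\mathcal T_{k,l}$. Form a sequence of states that starts with $Z_0,Z_1,Z_0,Z_2,Z_0$. It continues, for each triple $(k,l,T)$ in turn, with
$$Z(k,l,\emptyset),\quad Z(k,l,T),\quad Z(k,l,\emptyset),\quad Z_0.$$

For $n\ge0$, let $L_n(\ell)\in\{1,\dots,5\}$ be the position of the block containing $\ell$ in the $n$-th state. Put $L(\ell,s)=L_n(\ell)$ on $[2n,2n+1]$. On $[2n+1,2n+2]$, pass to $L_{n+1}(\ell)$ by convex combinations, using one fixed smooth step function. Define
$$Y(s)=L(\ell,s)+\tfrac13\cos(2\pi s-\phi),\qquad X(t)=e^{-1/t}\,Y(1/t-1),\qquad X(0)=0.$$
This process has the stated regularity. Let $\mathcal H_k$ be the compact set of curves with label in $H_k$. Only these curves have level $4$ in the state $Z(k,0,\emptyset)$, so the sets $\mathcal H_k$ are disjoint and have probability $\eta$.

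*Leaving the band.* Fix $x\in\mathcal H_k$. We claim that, almost surely, $x$ leaves the band of $X_1,\dots,X_j$ if and only if one of the following sets contains all $j$ labels:

(a) $H\cup V\cup W_1$ or $H\cup V\cup W_2$;

(b) $H\cup W\cup V_{k'}$, with $k'\ne k$;

(c) $H_k\cup T\cup(W\setminus W_l)$, with $l\in\{0,1\}$ and $T\in\mathcal T_{k,l}$.

The *upper set* of a state is the union of the block containing $H_k$ and all the blocks above it. Lower sets are defined similarly. The sets in (a) are the lower sets of $Z_1$ and $Z_2$. Those in (b) and (c) are the upper sets of $Z(k',0,\emptyset)$ and $Z(k,l,T)$. While a state is held, the cosine term of $x$ reaches its minimum. At that time, every curve with a label in the upper set and a different phase is strictly above $x$. The same argument applies to lower sets, and this proves the "if" part.

Conversely, a curve that is above $x$ at some $s\in[2n,2n+2]$ has its label in the upper set of state $n$ or of state $n+1$. Otherwise its level would be lower by at least $1>2/3$ throughout that interval. The union of two consecutive upper sets is contained in a set of type (b), except for a pair $Z(k,l,\emptyset)$, $Z(k,l,T)$, where it is of type (c). Likewise, a state with index $l$ has its lower set inside $H\cup V\cup W_l$, and two consecutive states have equal indices or one has index $0$. So the union of two consecutive lower sets lies in a set of type (a). This proves the claim.

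*The depth.* By symmetry, the probability of (a) or (b) does not depend on $k$. A tuple contained in a set of type (c) avoids (b) exactly when it has an entry in $R_{k,l}$. It avoids (a) exactly when its entries in $W$ are neither all in $W_1$ nor all in $W_2$. Tuples from $W\setminus W_l$ with this last property have exponential generating function $G_l(bz)$. The cases $l=0$ and $l=1$ are disjoint, because of the entry in $R_{k,l}$. Hence, up to a term independent of $k$, $1-S^{(j)}(x)$ is the coefficient of $z^j/j!$ in
$$e^{\eta z}\sum_{l=0,1}G_l(bz)\sum_{r\ge1}\delta_r(\mathcal T_{k,l})\frac{z^r}{r!}. \tag{4}$$

Put $u_{1,k}=0$ and, for $0<\theta\le1$,
$$g_k(z)=-c\sum_{j\ge2}\big(\theta^ju_{j,k}-\theta^{j-1}u_{j-1,k}\big)\frac{z^j}{j!},\qquad F_{k,l}(z)=A_l(bz)\,e^{-\eta z}\,\frac{g_k(z)}{bz}.$$
Then $F_{k,l}(0)=0$ and $|F_{k,l}(z)|\le(Cc/b)e^{\tau|z|}$, where $\tau=Cb+\eta+\theta$. Cauchy's estimate on $|z|=r/\tau$ gives $|F_{k,l}^{(r)}(0)|\le(Cc/b)(e\tau)^r$.

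Choose $b,\eta,\theta$ so small that $e\tau\le v/4$. Then choose $c$ so that $Cc/b\le\rho/(4v)$. Lemma 1 provides families with $\delta_r(\mathcal T_{k,l})=\gamma_r+F_{k,l}^{(r)}(0)$. By Lemma 2, (4) equals $g_k(z)$ plus a function independent of $k$. Summing over $2\le j\le J$ gives (2).

For $J\le J_0$, only the values $\delta_r$ with $r\le J_0$ matter, and finite families suffice. We then end the sequence of states at a finite time $s_0$ and take $X(t)=Y(s_0t)$. ∎

**Proof of Corollary 1:** The $j$-subsets that contain $X_i$ are a fraction $j/n$ of all $j$-subsets. Given $X_i$, the others form a U-statistic with kernel in $[0,1]$ and mean $S^{(j)}(X_i)$. By Hoeffding (1963), it deviates from this mean by more than $\zeta$ with probability at most $2\exp(-2\lfloor(n-1)/j\rfloor\zeta^2)$. A union bound and the Borel–Cantelli lemma give $\max_{i\le n}|S_{n,J}(X_i)-S_J(X_i)|\to0$ almost surely. This proves the first assertion.

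For the second, take $u_{J,k}=k/K$ for even $J$ and $u_{J,k}=1-k/K$ for odd $J$, with $(1-\varepsilon)^2(1-1/K)>1-\delta$. ∎

We turn to the necessity of Müntz's condition.

**Lemma 3.** If $\Gamma'=\{j\ge2:\Delta_j\Delta_{j+1}\le0\}$ is thin, then so is the change set.

*Proof.* If $J_1<J_2<J_3$ belong to the change set, then $D_J$ is not monotone on $[J_1,J_3+1]$, so $\Gamma'$ meets $(J_1,J_3]$. Group the change set into consecutive triples. Each triple yields a different element of $\Gamma'$, smaller than all members of the next triple. ∎

The next lemma is the main step. Its first formula resembles that of Stevens (1939) for covering a circle. It comes from counting bases and violators, a standard device in random sampling (Gärtner and Welzl, 2001). The essential point is the integral bound.

**Lemma 4.** If $\mathbb EN_x<\infty$, there are finite measures $\mu_r$ on $[0,1]$ and a nondecreasing function $\omega\ge0$ such that
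$$S^{(j)}(x)=\sum_{r=1}^j(j)_r\int u^{j-r}\,d\mu_r(u),\qquad\sum_{r\ge1}\|\mu_r\|s^r\le e^{\omega(s)}\quad(s>0),$$
$$\int_0^\infty\omega(s)\,s^{-2}\,ds\le72\,(1+\mathbb EN_x).$$

*Proof. Step 1: a covering problem.* For each excursion of $X$, with endpoints $a<b$, delete from $[0,2)$ the interval $[a,b)$ if $X<x$ on the excursion, and $[1+a,1+b)$ if $X>x$. The remaining set $C$ consists of at most $N_x+1$ maximal intervals $[\alpha,\beta)$, which we call *arcs*.

The curve $x$ is in the band of $X_1,\dots,X_j$ if and only if $C_1\cup\dots\cup C_j=[0,2)$. Indeed, the times at which all the $X_i$ lie strictly on one given side of $x$ form a relatively open set. It differs in finitely many points from the corresponding uncovered set, which is a finite union of half-open intervals. Each of the two sets is nonempty exactly when it has positive length.

Give $C$ an independent uniform mark, inherited by its arcs. Order arcs by their right endpoints, breaking ties by the marks. Let $\nu$ be the mean measure of the marked arcs. It is atomless, with total mass $M\le1+\mathbb EN_x$.

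*Step 2: a greedy cover.* Set $s_0=-1$ and $s_1=0$. At stage $i$, among the sets containing $s_i$, select the one whose arc $[\alpha_i,\beta_i)$ through $s_i$ comes last in the order. If no set contains $s_i$, the procedure fails. Let $s_{i+1}$ be the first point not covered by the selected sets. If there is none, put $s_{i+1}=2$ and stop with success. The procedure succeeds exactly when the sets cover $[0,2)$. Moreover,
$$s_{i-1}<\alpha_i\le s_i<\beta_i\le s_{i+1}. \tag{5}$$
The first inequality holds because otherwise this arc would have been preferred at stage $i-1$.

Let $B_r$ be the event that the procedure, applied to $C_1,\dots,C_r$, selects all of them in this order and succeeds. On $B_r$, let $u$ be the probability that a further independent set would be preferred at none of the $r$ stages. Let $\mu_r$ be the distribution of $u$ restricted to $B_r$, so that $\|\mu_r\|=P(B_r)$. Among $j$ sets, a given ordered $r$-tuple is the selected cover exactly when it satisfies $B_r$ and none of the other $j-r$ sets is preferred at any stage. This proves the formula for $S^{(j)}(x)$.

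*Step 3: a packing bound.* A *clique* is a measurable family of marked arcs with a common point. Two cliques are *apart* if no arc of one meets an arc of the other. Let $n(m)\le M/m$ be the largest number of cliques of measure at least $m$ that are pairwise apart. We claim that
$$\int_0^\infty n(m)\,dm\le\tfrac92M. \tag{6}$$
For $l\ge1$ put $m_l=4^{-l}M$. Choose $n(m_l)$ cliques, pairwise apart, of measure exactly $m_l$, and let $U_l$ be their union. Any two arcs of a clique meet, so a clique of level $l$ shares arcs with at most one clique of level $l'$. Thus $\nu(U_l\cap U_{l'})\le n(m_l)m_{l'}$. Since $\sum_{l'>l}m_{l'}=m_l/3$, the disjoint sets $U_l\setminus\bigcup_{l'>l}U_{l'}$ have measures at least $\frac23m_ln(m_l)$. Hence $\sum_lm_ln(m_l)\le\frac32M$. As $n$ is nonincreasing and vanishes beyond $M$, its integral is at most $\sum_l3m_ln(m_l)$. This gives (6).

*Step 4: the probability of $B_r$.* On $B_r$, put
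$$h_i=\nu\{[\alpha,\beta):\ s_{i-1}<\alpha\le s_i<\beta\le\beta_i\}.$$
The family in braces is a clique, and by (5) its arcs lie in $(s_{i-1},s_{i+1})$. Cliques whose indices have the same parity are therefore apart, and $\#\{i:h_i\ge m\}\le2n(m)$. For $\kappa>0$ it follows that
$$\sum_{i\le r}\log^+(h_i/\kappa)\le2\int_\kappa^\infty n(m)\,\frac{dm}m. \tag{7}$$

Let $w(m)=(2\kappa)^{-1}\min\{1,\kappa^2/m^2\}$. This function is nonincreasing and has integral $1$ on $(0,\infty)$. For an arbitrary outcome of $C_1,C_2,\dots$, let $s_i$ be the first point not covered by $C_1,\dots,C_{i-1}$, or $2$ if there is none. If $C_i$ has an arc $[\alpha_i,\beta_i)$ with $s_{i-1}<\alpha_i\le s_i<\beta_i$, define $h_i$ as above and set $Q_i=w(h_i)$. Otherwise set $Q_i=0$.

At most one arc of $C_i$ contains $s_i$. So, given $C_1,\dots,C_{i-1}$, we have $h_i=F(\beta_i)$, where $F$ is the possibly defective distribution function of $\beta_i$. Since $w$ is nonincreasing,
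$$\mathbb E(Q_i\mid C_1,\dots,C_{i-1})=\int w(F)\,dF\le\int_0^\infty w(m)\,dm=1.$$
Thus $\mathbb E(Q_1\cdots Q_r)\le1$. Now take $\kappa=1/(4s)$ and
$$\omega(s)=4\int_{1/(4s)}^\infty n(m)\,\frac{dm}m.$$
By (7), $Q_1\cdots Q_r\ge(2s)^re^{-\omega(s)}$ on $B_r$. Hence $P(B_r)s^r\le2^{-r}e^{\omega(s)}$, and we sum over $r$. Finally, Fubini's theorem and (6) give $\int_0^\infty\omega(s)s^{-2}ds=16\int_0^\infty n(m)\,dm\le72M$. ∎

**Proof of Theorem 3*(i)*:** Assume that the change set is infinite, and let $a=\limsup|\Delta_j|^{1/j}\le1$. If $a=0$, then $D_J$ converges, necessarily to zero. In that case $D_J=-\sum_{j>J}\Delta_j$ is superexponentially small, contrary to separation. So $a>0$. Fix $0<b<a$.

Apply Lemma 4 to $x$ and $y$. From now on, $\mu_r$ denotes the difference of the two measures and $\omega$ the sum of the two functions. Then $\sum_r\|\mu_r\|s^r\le2e^{\omega(s)}$. Monotonicity and the integral bound give $\omega(s)=o(s)$. Taking $s=2r/\zeta$, we obtain
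$$r^r\|\mu_r\|\le C_\zeta\,\zeta^r\qquad\text{for every }\zeta>0. \tag{8}$$

For $\operatorname{Re}z>0$ define
$$f(z)=\sum_{r\ge1}(z)_r\int_{[b/2,1]}u^{z-r}\,d\mu_r(u).$$
We have $|(z)_r|\le(2|z|)^r+(2r)^r$ and $|u^{z-r}|\le(2/b)^r$. Together with (8), this shows that $f$ is analytic and that $|f(z)|\le Ce^{\omega(4|z|/b)}$. By (8) with $\zeta=b/2$,
$$|\Delta_j-f(j)|\le\sum_{r\le j}\binom jr\,r!\,\|\mu_r\|\,(b/2)^{j-r}\le C_0b^j. \tag{9}$$
In particular, $\limsup|f(j)|^{1/j}=a$.

Let $h\ge0$ be the Poisson integral in the right half-plane of the boundary function $it\mapsto2\omega(4|t|/b)$. It is finite by Lemma 4, and $h(s)=o(s)$ on the positive axis by dominated convergence. The set $\{it:|t|\ge|z|\}$ has harmonic measure $1/2$ at $z$, so $h(z)\ge\omega(4|z|/b)$. Let $\Theta$ be analytic with $|\Theta|=e^{-h}$.

The function $f\Theta$ is bounded, and $\limsup_{s\to\infty}s^{-1}\log|f(s)\Theta(s)|\ge\log a>\log b$. By (A), the set
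$$Q=\{s\ge1:\ |f(s)|\le C_0b^s\}$$
satisfies $\int_Qds/s<\infty$. The function $(f(z)^2-C_0^2b^{2z})\Theta(z)^2$ is also bounded and not identically zero. By (A) again, the points $s\ge1$ with $|f(s)|=C_0b^s$ satisfy $\sum1/s<\infty$.

Suppose that $\Delta_j\Delta_{j+1}\le0$. By (9), the real function $f(s)b^{-s}$ is at most $C_0$ at one end of $[j,j+1]$ and at least $-C_0$ at the other. So this interval meets $Q$. It is then either contained in $Q$ or contains a point with $|f(s)|=C_0b^s$. Each alternative occurs for a thin set of $j$, and Lemma 3 completes the proof. ∎

**Proof of Theorem 4*(i)*:** By (1), $\Delta_j=f(j)$ with $f(z)=\int_{(0,1]}u^z\,d\mu(u)$, for a finite signed measure $\mu$. This function is bounded and analytic in $\operatorname{Re}z>0$. If $f\equiv0$, the change set is empty. Otherwise, $f$ has a zero in $[j,j+1]$ whenever $\Delta_j\Delta_{j+1}\le0$, and we apply (A) and Lemma 3. ∎

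The converse statements rest on an infinite product of the type used by Luxemburg and Korevaar (1971).

**Lemma 5.** Let $\Gamma$ be thin and $0<\alpha<\beta$. There is a continuous real function $\psi$, supported in $(\alpha,\beta)$, such that $M_J=\int u^{J+1}\psi(u)\,du$ has the following properties for all large $J$: $|M_J|\ge\alpha^J$, and $M_JM_{J+1}<0$ if and only if $J\in\Gamma$.

*Proof.* Let $\lambda$ run over the numbers $J+\frac12$ with $J\in\Gamma$ and $J\ge J_0$. With $\sigma(z)=(\sinh z)/z$ and $\kappa>0$, put
$$F(z)=\sigma(\kappa z)^2\prod_\lambda(1-z/\lambda)\,\sigma(2z/\lambda).$$
This function is entire, of exponential type at most $\tau=2\kappa+3\sum1/\lambda$. We can make $\tau$ arbitrarily small through the choice of $\kappa$ and $J_0$.

For real $t$ we have $(1+t^2)\sin^2 2t\le4t^2$. This is immediate if $t^2\ge1/3$, and follows from $\cos^2t\le1/(1+t^2)$ otherwise. Hence $|F(it)|\le|\sigma(i\kappa t)|^2$. By the Paley–Wiener theorem, $F(z)=\int e^{zs}g(s)\,ds$ for a continuous real $g$ supported in $[-\tau,\tau]$. Let $u_0=\sqrt{\alpha\beta}$ and $\psi(u)=u^{-2}g(\log(u/u_0))$. For small $\tau$, the support of $\psi$ lies in $(\alpha,\beta)$, and $M_J=u_0^JF(J)$.

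On the real axis $\sigma\ge1$. So $F$ changes sign exactly at the points $\lambda$, and $|F(J)|\ge\prod|1-J/\lambda|$. The factors with $\lambda\ge2J$ have product at least $\exp(-2J\sum_{\lambda\ge2J}1/\lambda)=e^{-o(J)}$. There are $n=o(J)$ other factors, because $\Gamma$ is thin. Among them, the $i$-th smallest value of $|\lambda-J|$ is at least $i/4$, so their product is at least $n!/(8J)^n=e^{-o(J)}$. Thus $|M_J|\ge u_0^Je^{-o(J)}$. ∎

**Proof of Theorems 3*(ii)* and 4*(ii)*:** Take $\psi$ from Lemma 5 with $(\alpha,\beta)=(0.72,0.73)$. The functions $1$, $u$, $1/u$ and $1/(1-u)$ are linearly independent on every interval. We can therefore choose a continuous $\chi$, supported in $[0.70,0.71]$, such that $\varphi=(1-u)\psi+\chi$ is orthogonal to all four. Their span contains $\sum_{j\ge2}u^j$ and $\sum_{j\ge2}(1-u)^j$. Hence, for either sign,
$$\sum_{j=2}^J\int\big[u^j\pm(1-u)^j\big]\varphi\,du=-\int\Big[\frac{u^{J+1}}{1-u}\pm\frac{(1-u)^{J+1}}u\Big]\varphi\,du=-M_J+O(0.71^J). \tag{10}$$

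Let $x_0$ rise linearly from $0.70$ to $0.73$ on $[0,\frac12]$ and return symmetrically. Its values have density $100/3$ on $[0.70,0.73]$. Given a continuous function $\mu$ with integral zero on that interval, let $y_0$ be the symmetric rising and falling curve whose values have density $100/3+c\mu$. For small $c>0$, both curves are piecewise $C^1$ with slopes less than $1/8$ in absolute value. For every continuous $g$,
$$\int_0^1[g(y_0(t))-g(x_0(t))]\,dt=c\int g(u)\mu(u)\,du. \tag{11}$$

For Theorem 4*(ii)*, take $\mu=\varphi$ and the continuous curves $x(t)=F_t^{-1}(x_0(t))$ and $y(t)=F_t^{-1}(y_0(t))$. By (1), (10) and (11),
$$GS_J(x)-GS_J(y)=-cM_J+O(0.71^J).$$
Since $|M_J|\ge0.72^J$ for large $J$, the result follows.

For Theorem 3*(ii)*, take $\mu(u)=\int_{0.70}^u\varphi$. This function vanishes at both ends of the interval and has integral zero. Let $x$ be either $x_0$ or $y_0$. Each random line meets $x$ at most once, and $P\{X(t)<x(t)\}=x(t)$.

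The times at which $j$ lines are all below $x$ form an interval. If it is nonempty, then almost surely it either contains $0$ or begins when a descending line crosses $x$ while the others are below. The crossing time of a descending line has density $\frac12(\frac18+x'(t))$. Since $x(0)=x(1)=0.7$, the interval is nonempty with probability
$$0.7^j+\frac j2\int_0^1x(t)^{j-1}\Big(\frac18+x'(t)\Big)dt=0.7^j+\frac j{16}\int_0^1x(t)^{j-1}dt.$$
Similarly, the lines are all above $x$ at some time with probability $0.3^j+\frac j{16}\int_0^1(1-x(t))^{j-1}dt$. Both events occur exactly when all the lines cross $x$ in the same direction, which has probability $2\cdot16^{-j}$. By (11) and integration by parts,
$$S^{(j)}(x_0)-S^{(j)}(y_0)=\frac c{16}\int j\big[u^{j-1}+(1-u)^{j-1}\big]\mu\,du=-\frac c{16}\int\big[u^j-(1-u)^j\big]\varphi\,du.$$
Now (10) gives $D_J=(c/16)M_J+O(0.71^J)$. So $x_0$ and $y_0$ are separated, and their change set agrees with $\Gamma$ for large $J$. ∎
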